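# A Short Proof of the Risk Bound for the Latent Feature Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yen et al. (2017) states that, on bounded data in dimension $D$, the greedy Latent Feature Lasso comes within $\epsilon$ of the risk of the best $K$-feature dictionary, using $O(K/\epsilon)$ iterations and $\tilde O(DK/\epsilon^3)$ samples. We give a short, self-contained proof for the same algorithm. As in the original analysis, the greedy step has a constant approximation ratio and the active-set problems are solved exactly. We compare the iterates with a $K$-dimensional subspace, so that a single Gaussian average bounds the optimality gap. The smoothness constant, the restricted strong convexity assumption and the norm bound on the target dictionary are no longer needed.

## 1. Introduction

In a latent feature model, an observation is approximated by the sum of a subset of $K$ unknown feature vectors (Griffiths & Ghahramani, 2005). The subsets are also unknown, which makes estimation a combinatorial problem. Earlier guarantees required either time exponential in $K$ (Slawski et al., 2013) or a specific generative distribution (Tung & Smola, 2014). Yen et al. (2017) avoided both with a convex estimator, the Latent Feature Lasso, and a greedy algorithm for it. Their main result, Theorem 3 of that paper, bounds the risk of the algorithm's output. The approach was later carried over to mixed regression (Yen et al., 2018).

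The original proof, the only one we know, has four stages:

1. Derive a convergence rate for approximate coordinate descent, in terms of a smoothness constant $\gamma$ and the $\ell_1$ norm of a reference solution.
2. Convert that norm into a sparsity level, assuming restricted strong convexity with parameter $\beta$.
3. Build a reference solution from the optimal binary codes of a target dictionary of norm at most $R$.
4. Pass from the sample to the population by a covering argument.

We replace the first three stages by one direct argument. A dictionary with $K$ features reconstructs no better than the projection onto its span. If the current objective exceeds the error of that projection, then cutting the residuals with a random hyperplane exhibits a binary feature that reduces the objective. The fourth stage is kept.

**Related work.** The tools we use are classical.

- The recursion behind the $1/T$ rate is standard for greedy algorithms (DeVore & Temlyakov, 1996; Barron et al., 2008; Shalev-Shwartz et al., 2010).
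- The closest optimization results are those of Bach (2013) and Yu et al. (2014) on conditional gradient methods with gauge penalties. Bach treats binary factors and multiplicative oracle errors. He also uses the AM–GM reformulation of the penalty that opens our proof.
- Lemma 1 is the Gaussian computation behind the 1-summing norm of Euclidean space (Gordon, 1969), read as hyperplane rounding (Goemans & Williamson, 1995).
- The covering step follows Yen et al. (2017); see also Vainsencher et al. (2011).

Conditional gradient rates depend on the gauge of the reference solution, and the direct bound on that gauge gives $O(KR^2/T)$. Our contribution is the comparison with a subspace, which gives $O(K/T)$ with no dependence on $R$, $\beta$ or $\gamma$.

## 2. Latent Feature Lasso

**Risk.** Let $x\in\mathbb R^D$ be a random vector with $\|x\|\le1$. The rows $x_1,\dots,x_N$ of $X\in\mathbb R^{N\times D}$ are independent copies of $x$, and $E_N$ denotes the sample average. For a dictionary $W$ with rows $w_1,\dots,w_k$, let

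$$
\ell(x;W):=\min_{u\in\{0,1\}^k}\tfrac12\|x-W^Tu\|^2,\qquad r(W):=E[\ell(x;W)],\qquad \|W\|_{2,1}:=\sum_j\|w_j\|.
$$

Taking $u=0$ shows that $0\le\ell\le\frac12$.

**Estimator.** An *atom* is a nonzero vector $z\in\{0,1\}^N$. Fix $\lambda,\tau>0$ and put

$$\nu:=\sqrt{2\lambda\tau}.$$

The Latent Feature Lasso objective is $F(c):=f(c)+\lambda\|c\|_1$. Here $c\ge0$ has one coordinate per atom, and

$$
f(c):=\min_{v_z\in\mathbb R^D}\ \frac1{2N}\Big\|X-\sum_z\sqrt{c_z}\,zv_z^T\Big\|_F^2+\frac\tau2\sum_z\|v_z\|^2. \tag{1}
$$

The minimizer in (1) defines the dictionary $W(c)$, with rows $w_z=\sqrt{c_z}\,v_z$ for $z\in\operatorname{supp}(c)$, and the residual $A=X-\sum_z zw_z^T$.

Problem (1) is a ridge regression. With $B=(I+\frac1{N\tau}\sum_zc_zzz^T)^{-1}$, its solution gives $A=BX$ and $f(c)=\frac1{2N}\operatorname{tr}(X^TBX)$. Thus $f$ is convex and differentiable, with

$$
-\nabla_zf(c)=\frac{\|A^Tz\|^2}{2N^2\tau}. \tag{2}
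$$

**Algorithm 1** (Yen et al., 2017). Start from $c^0=0$. For $t=0,\dots,T-1$:

1. Find an atom $\hat z$ with $-\nabla_{\hat z}f(c^t)\ge\mu\max_z\big(-\nabla_zf(c^t)\big)$.
2. Let $c^{t+1}$ minimize $F$ over all $c\ge0$ supported in $\operatorname{supp}(c^t)\cup\{\hat z\}$.

The output is $\hat W:=W(c^T)$, which has at most $T$ rows.

The constant $\mu\in(0,1]$ is the approximation ratio of the greedy step. Yen et al. obtain $\mu=3/5$ from a MAX-CUT-type relaxation. Like them, we assume that Step 1 attains its ratio and that Step 2 is exact.

## 3. Analysis

### 3.1. Convergence Analysis

The first result is deterministic. It shows that the algorithm competes with every $K$-dimensional subspace.

**Theorem 1.** *Suppose $\|x_i\|\le1$ for all $i$. Let $K,T\ge1$, and let $P$ be an orthogonal projection of rank at most $K$. Then Algorithm 1 satisfies*

$$
F(c^T)\le E_N\big[\tfrac12\|x-Px\|^2\big]+\frac{4\pi K}{\mu T}+\nu\sqrt{\frac{2\pi K}{\mu}}.
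$$

### 3.2. Risk Analysis

The next result is the main theorem of Yen et al. (2017), with explicit constants and fewer assumptions. For $\rho\in(0,1)$, put

$$
\Delta:=\sqrt{\frac{DT\log(1+\nu^{-2})+\log(2/\rho)}{2N}}.
$$

**Theorem 2.** *Suppose $\|x\|\le1$. Let $W^*\in\mathbb R^{K\times D}$ be any fixed dictionary, for instance a minimizer of the risk. With probability at least $1-\rho$, the output of $T$ iterations of Algorithm 1 satisfies*

$$
r(\hat W)\le r(W^*)+\frac{4\pi K}{\mu T}+2\nu\sqrt{\frac{2\pi K}{\mu}}+\Delta. \tag{3}
$$

*In particular, for $\epsilon\in(0,1)$, we have $r(\hat W)\le r(W^*)+\epsilon$ with probability at least $1-\rho$ whenever $\lambda=\tau=\sqrt{D/N}$ and*

$$
T\ge\frac{8\pi K}{\mu\epsilon},\qquad N\ge\frac{100}{\epsilon^2}\Big(DT\log\frac T\epsilon+\log\frac2\rho\Big). \tag{4}
$$

*The same holds for $\lambda=\tau=1/\sqrt N$ if $\log(T/\epsilon)$ is replaced by $\log(DT/\epsilon)$.*

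For $\mu=3/5$, it therefore suffices to take

$$
T=\Big\lceil\frac{42K}\epsilon\Big\rceil\qquad\text{and}\qquad N\ \text{ of order }\ \frac{DK}{\epsilon^3}\log\frac{2K}{\epsilon\rho}.
$$

For larger $T$, the required sample size grows as $DT/\epsilon^2$ up to logarithms, as it does in the original proof.

### 3.3. Bounds in Terms of Curvature

The following result is not used in proving Theorem 2. It shows that the same recursion also gives the convergence theorems of Yen et al. (their Theorems 1 and 2), with constants no larger than theirs.

**Theorem 3.** *Suppose $\|x_i\|\le1$ for all $i$, and each $\nabla_zf$ is $\gamma$-Lipschitz in $c_z$ on $\{c\ge0\}$. For every $c^*\ge0$, Algorithm 1 satisfies*

$$
F(c^T)-F(c^*)\le\frac{2\gamma\|c^*\|_1^2}{\mu^2T}+\frac{1-\mu}{\mu}\lambda\|c^*\|_1.
$$

*If moreover $c^*$ minimizes $F$ over the vectors supported in a set of at most $K$ atoms, and $F$ is $\beta$-strongly convex on the segment $[0,c^*]$, then $\|c^*\|_1^2\le K/\beta$.*

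## 4. Appendix

### 4.1. Comparison with the Original Analysis

Table 1 lists the quantities that enter the two proofs. The original analysis treats $\gamma$ and $\beta$ as constants, although both depend on the data and on $\tau$. They bound the curvature along a coordinate from above and below, so $\gamma/\beta\ge1$. Our requirements on $T$ and $N$ are therefore never of larger order.

**Table 1:** Comparison of the two analyses, for constant $\mu$.

| | Yen et al. (2017) | This paper |
|---|---|---|
| Reference | Minimizer of $F$ on the codes of $W^*$ | Row space of $W^*$ |
| Additional parameters | $\gamma,\ \beta,\ R$ | None |
| Iterations | $O(\gamma K/(\beta\epsilon))$ | $O(K/\epsilon)$ |
| Samples | $\tilde O(DT/\epsilon^2)$ | $\tilde O(DT/\epsilon^2)$ |

### 4.2. Proof of Theorem 1

**Lemma 1.** *Let $A\in\mathbb R^{N\times D}$ have rows $a_i$, and let $P$ be an orthogonal projection of rank at most $K$. Then*

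$$
\sum_i\|Pa_i\|\le\sqrt{2\pi K}\max_{z\in\{0,1\}^N}\|A^Tz\|.
$$

*Proof.* Draw $g\sim\mathcal N(0,P)$ and set $\zeta_i=\mathbf 1\{\langle g,a_i\rangle>0\}$. Then

$$
\sum_i\langle g,a_i\rangle_+=\langle g,A^T\zeta\rangle\le\|g\|\max_z\|A^Tz\|.
$$

Take expectations, using $E\langle g,a_i\rangle_+=\|Pa_i\|/\sqrt{2\pi}$ and $E\|g\|\le\sqrt K$. ∎

**Lemma 2.** *If $C>0$ and $e_{t+1}\le e_t-(e_t)_+^2/C$ for $0\le t<T$, then $e_T\le C/T$.*

*Proof.* The sequence is nonincreasing, so we may assume that all its terms are positive. Then $1/e_{t+1}-1/e_t\ge e_t/(Ce_{t+1})\ge1/C$. Sum over $t$. ∎

*Proof of Theorem 1.* We first eliminate $c$. By AM–GM,

$$\tfrac\tau2\|v_z\|^2+\lambda c_z\ge\nu\|\sqrt{c_z}\,v_z\|,$$

and equality can be attained for any prescribed value of $w_z=\sqrt{c_z}\,v_z$. Hence the function

$$
G(W):=\frac1{2N}\Big\|X-\sum_zzw_z^T\Big\|_F^2+\nu\|W\|_{2,1}
$$

satisfies $G(W(c))\le F(c)$, and $G$ and $F$ have the same minimum over any set of atoms. So Step 2 minimizes $G$ over the atoms it is given, and

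$$
F(c^t)=G(W(c^t))\quad\text{for all }t. \tag{5}
$$

Fix $t<T$. Let $W=W(c^t)$, let $A$ be its residual, and let $\hat z$ be the atom chosen in Step 1. Put

$$
s:=\frac{\|A^T\hat z\|}N,\qquad b:=E_N\big[\tfrac12\|x-Px\|^2\big],\qquad L:=\sqrt{\frac{2\pi K}\mu}.
$$

*The gap.* The function $\theta\mapsto G(\theta W)$ is minimized at $\theta=1$. Its derivative vanishes there, which gives $\nu\|W\|_{2,1}=\frac1N\langle A,X-A\rangle$. Therefore

$$
F(c^t)=\frac1N\sum_i\Big(\langle a_i,x_i\rangle-\tfrac12\|a_i\|^2\Big).
$$

Split $\langle a_i,x_i\rangle=\langle Pa_i,x_i\rangle+\langle a_i,x_i-Px_i\rangle$. The first term is at most $\|Pa_i\|$, and the second is at most $\frac12\|a_i\|^2+\frac12\|x_i-Px_i\|^2$. By (2), Step 1 guarantees $\max_z\|A^Tz\|\le Ns/\sqrt\mu$. Lemma 1 now gives

$$
F(c^t)\le b+\frac1N\sum_i\|Pa_i\|\le b+Ls. \tag{6}
$$

*The descent.* If $s>\nu$, add to the row $w_{\hat z}$ a vector of length $\eta=s-\nu$ in the direction of $A^T\hat z$. Since $\|\hat z\|^2\le N$, the change in $G$ is at most $-\eta s+\eta^2/2+\nu\eta=-\eta^2/2$. If $s\le\nu$, leave $W$ unchanged. Step 2 does at least as well in either case, so

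$$
F(c^{t+1})\le F(c^t)-\tfrac12(s-\nu)_+^2. \tag{7}
$$

Set $e_t:=F(c^t)-b-\nu L$. By (6), $e_t\le L(s-\nu)$, so (7) gives $e_{t+1}\le e_t-(e_t)_+^2/(2L^2)$. Lemma 2 yields $e_T\le2L^2/T$, which is the claim. ∎

### 4.3. Proof of Theorem 2

**Lemma 3.** *Let $h$ be a fixed function of $x$ with values in $[0,\frac12]$. With probability at least $1-\rho$,*

$$
r(\hat W)-E[h]\le F(c^T)-E_N[h]+2\nu+\Delta.
$$

*Proof.* The active atoms supply a binary code for each sample. Hence, by (5),

$$
E_N[\ell(x;\hat W)]+\nu\|\hat W\|_{2,1}\le F(c^T)\le F(0)\le\tfrac12. \tag{8}
$$

After padding with zero rows, $\hat W$ thus lies in the ball of radius $1/(2\nu)$ in $(\mathbb R^{T\times D},\|\cdot\|_{2,1})$. Fix a maximal $\nu$-separated subset of this ball. It is a $\nu$-net, and comparing volumes shows that it has at most $m:=(1+\nu^{-2})^{DT}$ points.

Replacing $W$ by $W'$ moves each point $W^Tu$ by at most $\|W-W'\|_{2,1}$. The distance from $x$ to the nearest such point lies in $[0,1]$, where $d\mapsto d^2/2$ is 1-Lipschitz. Thus

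$$|\ell(x;W)-\ell(x;W')|\le\|W-W'\|_{2,1}.$$

By Hoeffding's inequality, the average of $N$ independent copies of a $[0,\frac12]$-valued variable deviates from its mean by more than $\Delta/2$ in a given direction with probability at most $e^{-2N\Delta^2}=\rho/(2m)$. So, with probability at least $1-\rho$, we have $E_N[h]\le E[h]+\Delta/2$, and $r(W')\le E_N[\ell(x;W')]+\Delta/2$ for every net point $W'$. Choosing $W'$ within $\nu$ of $\hat W$ gives

$$
r(\hat W)\le E_N[\ell(x;\hat W)]+2\nu+\Delta/2.
$$

Combine this with (8) and the bound on $E_N[h]$. ∎

*Proof of Theorem 2.* Let $P$ project onto the row space of $W^*$, and let $h(x)=\frac12\|x-Px\|^2$. Every $W^{*T}u$ lies in that space, so $E[h]\le r(W^*)$. Theorem 1 and Lemma 3 give (3), since $2\le\sqrt{2\pi K/\mu}$.

It remains to check the numbers in (4), where $\nu^2=2D/N$. The first error term in (3) is at most $\epsilon/2$. The second is at most $\sqrt{2\epsilon DT/N}\le\epsilon/4$.

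For the third, put $\kappa=\log(T/\epsilon)\ge3$ and $n_0=100T\kappa/\epsilon^2\le N/D$. Then $\log(1+n_0/2)\le\log\big(100(T/\epsilon)^3\big)\le5\kappa$. Since $n\mapsto\log(1+n/2)/n$ is decreasing,

$$
\Delta^2\le\frac{5T\kappa}{2n_0}+\frac{\epsilon^2}{200}=\frac{3\epsilon^2}{100}<\Big(\frac\epsilon4\Big)^2.
$$

For $\lambda=\tau=1/\sqrt N$, the second term is no larger. The third is bounded in the same way, with $DT$ in place of $T$ and $N$ in place of $N/D$. ∎

### 4.4. Proof of Theorem 3

*Proof.* The case $c^*=0$ follows from $F(c^T)\le F(0)$, so assume $c^*\ne0$. Fix $t$ and put $q=-\nabla_{\hat z}f(c^t)$. Since $c^t$ is optimal among its nonnegative multiples, $\langle\nabla f(c^t)+\lambda\mathbf 1,c^t\rangle=0$. Convexity and Step 1 then give

$$
F(c^t)-F(c^*)\le\langle-\nabla f(c^t)-\lambda\mathbf 1,c^*\rangle\le(q/\mu-\lambda)\|c^*\|_1.
$$

Equivalently,

$$
e_t:=F(c^t)-F(c^*)-\frac{1-\mu}\mu\lambda\|c^*\|_1\le\frac{\|c^*\|_1}\mu(q-\lambda).
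$$

Increasing the coordinate $c_{\hat z}$ by $(q-\lambda)_+/\gamma$ lowers $F$ by at least $(q-\lambda)_+^2/(2\gamma)$. So Lemma 2 applies with $C=2\gamma\|c^*\|_1^2/\mu^2$, which proves the first claim.

For the second, $c^*$ minimizes $F$ on $[0,c^*]$, so $\frac\beta2\|c^*\|_2^2\le F(0)-F(c^*)\le\frac12$. Now use $\|c^*\|_1^2\le K\|c^*\|_2^2$. ∎

**Remark.** This also recovers the risk bound in its original parameters. Suppose $\|W^*\|_F\le R$, and let $Z^*\in\{0,1\}^{N\times K}$ hold the optimal codes of the samples under $W^*$. Let $c^*$ minimize $F$ over the atoms that occur as columns of $Z^*$. Since $F$ and $G$ have the same minimum over those atoms,

$$
F(c^*)-E_N[\ell(x;W^*)]\le\nu\|W^*\|_{2,1}\le\tfrac\tau2R^2+\lambda K.
$$

Under the assumptions of Theorem 3, Lemma 3 with $h=\ell(\cdot\,;W^*)$ then gives, with probability at least $1-\rho$,

$$
r(\hat W)-r(W^*)\le\frac\tau2R^2+\lambda K+\frac{2\gamma K}{\mu^2\beta T}+\frac{1-\mu}\mu\lambda\sqrt{\frac K\beta}+2\nu+\Delta.
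$$
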